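# THE COST OF AVOIDING DIVISION IN POSET BELIEF PROPAGATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation on a partially ordered set (PBP) divides one table of numbers by another, while ordinary belief propagation does not. We prove two lower bounds for algorithms that start from the kernels and constant tables, operate on whole tables, and avoid this division. First, for a cluster variation poset, the Bethe-Kikuchi stationary point near the uniform beliefs can be computed without division for all weak kernels if and only if the clusters containing each variable have a junction tree. This remains true if all monotone operations are allowed, and it excludes every Eulerian cluster variation poset with three or more levels. Second, consider weakly coupled binary models on a graph of bounded degree. A fixed program of products and marginalizations that always finds a given marginal to within a small error $\delta$ needs tables with more variables than the treewidth of a ball of radius $\Omega(\log 1/\delta)$. On $n$-vertex cubic expanders, a suitable inverse-polynomial accuracy therefore requires tables of size $2^{\Omega(n)}$, although polynomial size suffices with one division.

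**1. Introduction.** McEliece and Yildirim [13], building on the work of Yedidia, Freeman, and Weiss [18], formulated belief propagation on a partially ordered set. Their update rule generally has a denominator, which they regard as a drawback. They observe that the denominator disappears for treelike posets and for posets with two levels. They also state, without giving the algorithm, that division can be avoided for Eulerian posets [13, footnote 12]. In this paper we ask how far this list can be extended, and what is lost by insisting on it.

Our first result (Theorem 1) settles the first question for cluster variation posets, kernels close to 1, and algorithms that operate on whole tables. Division can be avoided exactly when the overcounting numbers satisfy
$$\phi(\sigma)=1-\#\{\text{connected components of }\{\rho:\rho>\sigma\}\}$$
for every $\sigma$. In that case the poset can be replaced by a junction graph, and the generalized distributive law [2, 3] computes its beliefs. In every other case the beliefs violate a simple inequality that all division-free computations preserve. In particular, the statement about Eulerian posets fails in this model as soon as there are three levels.

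One might hope that some other division-free algorithm is just as accurate with tables of similar size. Our second result (Theorem 2) rules this out for programs of products and marginalizations that are chosen independently of the kernels. Such a program, if accurate, must contain a copy of a whole ball of the interaction graph. It follows that deep posets can reach a given order of accuracy with exponentially fewer variables per label than any junction graph.

Pakzad and Anantharam [14] studied the smallest graphs representing a Kikuchi approximation and related the absence of loops to junction trees. Our condition is local and allows loops; for graphs, its combinatorics has been developed by Abrishami and Knappe [1]. Fomin, Grigoriev, and Koshevoy [8], using a bound of Jerrum and Snir [10], showed that division can save exponentially in subtraction-free arithmetic. Their model is less restrictive than the programs of Theorem 2, but their result concerns exact evaluation. The treewidth lower bounds for inference in [6] rest on complexity assumptions. Theorem 2 is unconditional within its model, and it concerns approximation in a regime where the problem is easy. In that regime Weitz [17] computes binary marginals on a tree with pinned leaves, and Liu, Mani, and Pernice [12] give obstacles to extending his reduction to larger alphabets. Theorem 2 shows that without pinning, networks of bounded treewidth fail already for binary variables.

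The paper is arranged as follows. Section 2 recalls the Bethe-Kikuchi (BK) free energy. Section 3 defines the two models of computation and gives a small counterexample. Sections 4 and 5 prove the two directions of Theorem 1. Section 6 proves Theorem 2, and Section 7 compares it with what division achieves. Section 8 lists some open questions.

(Two lemmas with standard proofs are deferred to Appendices A and B.)

**2. Cluster variation posets and their stationary beliefs.** *This section fixes notation and singles out the stationary point that an algorithm should find when the interactions are weak.*

There are finitely many variables $x_i$, with values in $A=\{0,\dots,q-1\}$, $q\ge2$. Let $\mathcal S$ be a family of nonempty sets of variables, called *clusters*, which cover all the variables and none of which contains another. A *face* is a subset of a cluster. Each cluster has a positive kernel $a_S(x_S)$, and the true density is $p\propto\prod_S a_S$. A kernel given on a smaller face is absorbed into a cluster containing it. A statement holds for *weak* kernels if it holds whenever all entries are close enough to 1, where the tolerance may depend on $\mathcal S$ and $q$.

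The *cluster variation poset* $P$ consists of the nonempty intersections of clusters, ordered by inclusion. Its overcounting numbers are determined by $\sum_{\rho\ge\sigma}\phi(\rho)=1$. Every nonempty face lies in a least element of $P$, so
$$\sum_{\rho\supseteq T}\phi(\rho)=1\qquad\text{for every nonempty face }T.\tag{2.1}$$

A family of positive densities $\{b_\rho\}_{\rho\in P}$ is *consistent* if $b_\tau$ is the marginal of $b_\rho$ whenever $\tau\subseteq\rho$. The BK free energy of a consistent family is
$$\widetilde F_P(b)=-\sum_{S}\sum_{x_S}b_S\ln a_S+\sum_{\rho}\phi(\rho)\sum_{x_\rho}b_\rho\ln b_\rho .$$
Its stationary points are what PBP is designed to compute [13, Theorem 3].

LEMMA 1. *(a) A consistent family is stationary if and only if*
$$\sum_\rho\phi(\rho)\ln b_\rho=\sum_S\ln a_S+\text{const}.\tag{2.2}$$

*(b) There is a $\delta_0>0$ such that, for weak kernels, exactly one stationary point $b^*$ lies entrywise within $\delta_0$ of the uniform beliefs. It depends smoothly on the kernels and agrees with the true marginals to first order at $a\equiv1$.*

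*(c) Suppose the kernels are weak and are varied so that $\eta u(x)$ is added to $\sum_S\ln a_S$. Then the derivatives $\Theta_\rho=\partial\ln b^*_\rho/\partial\eta$ at $\eta=0$ are the unique solution of*
$$\mathbb E\,\Theta_\rho=0,\qquad \mathbb E[\Theta_\rho\mid x_\tau]=\Theta_\tau\ \ (\tau\subseteq\rho),\qquad\sum_\rho\phi(\rho)\Theta_\rho=u+\text{const},\tag{2.3}$$
*where expectations are taken under $b^*_\rho$.*

*(d) If the kernels are weak and $p$ is a product of functions on pairwise disjoint faces, then $b^*$ consists of the true marginals.*

*Proof.* See Appendix A. ∎

We call $b^*$ the *principal beliefs*. As the kernels tend to 1, any other stationary point stays a fixed distance from the true marginals. If $\widetilde F_P$ is convex, there is no other.

**3. Computing without division.** *We define a narrow and a broad class of division-free computations, and identify an inequality that both preserve.*

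A *table* is a nonnegative function of some of the variables.

DEFINITION. A *sum-product program* is a finite sequence of tables. Each is a kernel, an all-ones table, the pointwise product of two earlier tables, an earlier table with one variable summed out, or an earlier table normalized to have sum 1. The instructions do not depend on the values of the kernels. The *width* is the largest number of variables in any table.

Finitely many rounds of the generalized distributive law, on any junction graph and with any fixed schedule, form a sum-product program. The same holds for PBP on any poset whose update rule has no denominator.

DEFINITION. A *monotone computation* may also use constant tables, maximize or minimize over a variable, and form $\Phi(t_1(x),\dots,t_m(x))$ from earlier tables, where $\Phi\ge0$ is nondecreasing in each argument. Its instructions may depend on the kernels in any way.

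This broader class includes sums of tables, positive powers, linear and geometric damping, and adaptive schedules.

Neither class may address individual entries or introduce nonconstant tables of its own. Some such restriction is needed for the question to have content. Indeed $1/m(x)\propto\prod_{y\ne x}m(y)$, so with unrestricted access to entries every PBP update would be division-free up to normalization.

Say that a table *favors 0 at $i$* if resetting $x_i$ to 0 never decreases its value. A table not involving $x_i$ has this property trivially.

LEMMA 2. *If every kernel favors 0 at $i$, then so does every table of a monotone computation, and every limit of such tables.*

*Proof.* The defining inequalities survive nondecreasing pointwise operations and limits. They also survive sums, maxima and minima over a variable other than $x_i$. Eliminating $x_i$ leaves a table that does not involve it. ∎

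The true marginals obey these inequalities. BK beliefs need not.

**Example.** Take $q=2$ and the clusters $\{h,1,2\}$, $\{h,2,3\}$, $\{h,1,3\}$. Then $P$ is the Boolean lattice of rank 3 with its top removed. Let $\mu(x,y)$ be 2 if $x=y$ and 1 otherwise. Let $\nu(x,y)$ be 2 if $(x,y)=(0,1)$ and 1 otherwise. The kernels
$$a_{h12}=\nu(x_h,x_1)\mu(x_1,x_2),\qquad a_{h23}=\nu(x_h,x_3)\mu(x_2,x_3),\qquad a_{h13}=1$$
all favor 0 at $h$. Equation (2.2) reads
$$\frac{b_{h12}\,b_{h23}}{b_{h2}}\cdot\frac{b_{h13}\,b_h}{b_{h1}\,b_{h3}}\ \propto\ a_{h12}\,a_{h23}.$$
Fixing $x_2$ shows that $b_{h13}$ is a function of $(x_h,x_1)$ times a function of $(x_h,x_3)$. So the second fraction is 1, and the first is $p$. The unique stationary point therefore has $b_{h13}=p_{h1}p_{h3}/p_h$.

As a matrix in $(x_1,x_3)$, the table $59\,p_{h13}$ is $\begin{pmatrix}5&8\\8&20\end{pmatrix}$ for $x_h=0$ and $\begin{pmatrix}5&4\\4&5\end{pmatrix}$ for $x_h=1$. Hence
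$$59\,b_{h13}(0,0,0)=\frac{13^2}{41}<\frac{9^2}{18}=59\,b_{h13}(1,0,0).$$
By Lemma 2, this belief is not a limit of monotone computations. ∎

**4. Posets that reduce to junction graphs.** *Here we describe the posets for which division can be removed, and show how to remove it.*

A *junction tree* for a family of sets is a tree on the family in which the members containing any given variable span a subtree. We call $\mathcal S$ *locally acyclic* if, for each variable $i$, the clusters containing $i$ have a junction tree. For instance, the windows of $d$ consecutive variables on a long ring are locally acyclic, although their poset has $d$ levels. Let $c(\sigma)$ be the number of connected components of $\{\rho\in P:\rho>\sigma\}$, so that $c=0$ on clusters.

We build a labelled graph $\Gamma$ on $\mathcal S$, in the spirit of the minimal graphs of [14]. For each nonmaximal $\sigma$, choose one cluster from each of the $c(\sigma)$ components. Join the chosen clusters by a path whose $c(\sigma)-1$ edges are labelled $\sigma$. Clusters in different components meet exactly in $\sigma$, so each edge is labelled by the intersection of its ends. For a nonempty face $T$, let $\Gamma_T$ consist of the clusters containing $T$ and the edges whose labels contain $T$.

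LEMMA 3. *$\mathcal S$ is locally acyclic if and only if $\phi=1-c$ on $P$. In that case every $\Gamma_T$ is a tree.*

*Proof.* We first show that $\Gamma_T$ is always connected. It suffices to treat $T=\sigma\in P$, by downward induction. If $\sigma$ is a cluster, $\Gamma_\sigma$ is one vertex. Otherwise the graphs $\Gamma_\rho$ with $\rho>\sigma$ are connected subgraphs of $\Gamma_\sigma$, and comparable elements give nested subgraphs. So the clusters in each component above $\sigma$ are connected in $\Gamma_\sigma$, and the edges labelled $\sigma$ join the components.

Counting vertices minus edges, we see that $\Gamma_T$ is a tree if and only if
$$\sum_{\rho\supseteq T}(1-c(\rho))=1.\tag{4.1}$$

If $\phi=1-c$, then (4.1) follows from (2.1). The tree $\Gamma_{\{i\}}$ is then a junction tree, because each $\Gamma_{\{i,j\}}$ is connected.

Conversely, suppose the clusters containing $i$ have a junction tree $\mathcal T$. For nonmaximal $\sigma\ni i$, the clusters containing $\sigma$ span a subtree of $\mathcal T$. This subtree has at least $c(\sigma)-1$ edges between different components above $\sigma$, and the ends of each such edge meet exactly in $\sigma$. Summing over $\sigma$ shows that $\Gamma_{\{i\}}$ has no more edges than $\mathcal T$, so it is a tree. If this holds for all $i$, every $\Gamma_T$ is a connected subgraph of a tree. Thus (4.1) holds throughout $P$, which forces $\phi=1-c$. ∎

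LEMMA 4. *If $\mathcal S$ is locally acyclic and the kernels are weak, the generalized distributive law on $\Gamma$, run in parallel from constant messages, converges to the principal beliefs.*

*Proof.* The update is
$$m_{S\to S'}(x_{S\cap S'})\ \propto\sum_{x_{S\setminus S'}}a_S\prod_{S''\sim S,\ S''\ne S'}m_{S''\to S}.$$
For $a\equiv1$ the constant messages are fixed. Expand the logarithms of the messages in the product basis $\{e_\alpha\}$ of Appendix A, dropping constants. The derivative of the update at this fixed point does not mix different $\alpha$. It moves the coefficient of $e_\alpha$ one step along nonbacktracking walks in the tree $\Gamma_{\operatorname{supp}\alpha}$.

The derivative is therefore nilpotent, and has norm at most $1/4$ in a suitable norm. So for weak kernels the update is a contraction of a small ball about the constant messages. Its fixed point tends to the center of the ball as $a\to1$.

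At that fixed point put $b_S\propto a_S\prod_{S'\sim S}m_{S'\to S}$. Adjacent clusters have the same marginal on $S\cap S'$, proportional to $m_{S\to S'}m_{S'\to S}$. Since each $\Gamma_\rho$ is connected, the marginals of the $b_S$ form a consistent family. Moreover
$$\prod_Sb_S\Big/\prod_{SS'\in\Gamma}b_{S\cap S'}\ \propto\ \prod_Sa_S .$$
This is (2.2), because exactly $-\phi(\sigma)$ edges are labelled by a nonmaximal $\sigma$. The family is close to uniform, so it is $b^*$. ∎

**5. Posets that need division.** *We show that the behavior seen in the Example occurs, with arbitrarily weak kernels, in every poset not covered by Section 4.*

We use the following theorem of Beeri, Fagin, Maier, and Yannakakis [5]. Given a finite family of sets, join two elements when some member contains both. The family has a junction tree if and only if this graph has no chordless cycle of length at least 4 and each of its cliques lies in a member.

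LEMMA 5. *If $\mathcal S$ is not locally acyclic, there are a variable $h$, a set $\sigma\ni h$, and a set $W=\{v_1,\dots,v_k\}$ disjoint from $\sigma$, with $k\ge3$, such that:*

1. *For $T\subseteq W$, the set $\sigma\cup T$ is a face if and only if $T\subseteq\{v_j,v_{j+1}\}$ for some $j$ (indices mod $k$).*
2. *Either $\sigma=\{h\}$, or $\{h\}\cup W$ is a face.*

*Proof.* Choose $h$ so that the sets $S\setminus\{h\}$, for $S\ni h$, have no junction tree. If their graph has a chordless cycle of length at least 4, take it as $W$ and put $\sigma=\{h\}$. Otherwise take a minimal clique $U$ lying in no member. Then $|U|\ge3$. Let $W$ consist of three of its elements, and put $\sigma=\{h\}\cup(U\setminus W)$. Both properties follow from the minimality of $U$. ∎

Think of $\sigma$ as the hub of a wheel and $W$ as its rim. We know nothing about the other faces within the rim, so we cannot solve for the beliefs as in the Example. However, their response to a perturbation from the hub depends only on the pair beliefs along the rim.

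LEMMA 6. *In the situation of Lemma 5, there are kernels arbitrarily close to 1 that favor 0 at $h$, but whose principal beliefs do not.*

*Proof.* Let $f(0)=1$ and $f(x)=-1/(q-1)$ for $x\ne0$. Thus $f$ has mean zero and $|f|\le1$. Write $f_j=f(x_{v_j})$ and $g_\tau=\prod_{i\in\tau}f(x_i)$. Put
$$g=g_\sigma\ \text{ if }\sigma=\{h\},\qquad g=g_\sigma+f(x_h)=f(x_h)\,(1+g_{\sigma\setminus\{h\}})\ \text{ otherwise.}$$
For small $J>0$ and $\eta\ge0$, choose kernels with
$$\sum_S\ln a_S=J\sum_{j=1}^{k-1}\big(q\,\mathbf 1[x_{v_j}=x_{v_{j+1}}]-1\big)+\eta\,g\,(1-f_1)+\eta\,g\,(1-f_k).$$
Each term lives on a face and is assigned to a cluster containing that face. No term decreases when $x_h$ is reset to 0, so the kernels favor 0 at $h$.

*The beliefs at $\eta=0$.* By uniqueness, $b^*$ shares the symmetries of the kernels. It is invariant under permuting the values of any one variable outside $W$, and under permuting the values of all variables in $W$ simultaneously. So under each $b^*_\rho$ the variables outside $W$ are uniform and independent of everything else. Also, the belief on $\{v_j,v_{j+1}\}$ has the form
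$$q^{-2}\Big(1+\kappa_j\big(q\,\mathbf 1[x_{v_j}=x_{v_{j+1}}]-1\big)\Big).$$
Consequently
$$\mathbb E f_j=0,\qquad\mathbb E[f_{j+1}\mid x_{v_j}]=\kappa_jf_j,\qquad\mathbb E[f_j\mid x_{v_{j+1}}]=\kappa_jf_{j+1}.\tag{5.1}$$
By Lemma 1(b), $\kappa_j=J+O(J^2)$ for $j<k$, and $\kappa_k=O(J^2)$. Fix $J$ so small that all $|\kappa_j|<1$ and $K=\kappa_1\cdots\kappa_{k-1}>0$.

*The response to $u=g_\sigma(2-f_1-f_k)$.* Let $s_1=s_k=1$, and $s_j=0$ otherwise. The cyclic recursions
$$y_j=s_j+\kappa_{j-1}y_{j-1},\qquad z_j=s_j+\kappa_jz_{j+1}\tag{5.2}$$
have unique solutions, and $y_k=z_1=(1+K)/(1-K\kappa_k)$. Define
$$\theta_\emptyset=2,\qquad\theta_{\{v_j\}}=2-(y_j+z_j-s_j)f_j,\qquad\theta_{\{v_j,v_{j+1}\}}=2-y_jf_j-z_{j+1}f_{j+1}.$$
By (5.1) and (5.2), $\mathbb E[\theta_T\mid x_{T'}]=\theta_{T'}$ whenever $T'\subseteq T$. Set
$$\Theta_\rho=g_\sigma\,\theta_{\rho\cap W}\ \text{ if }\rho\supseteq\sigma,\qquad\Theta_\rho=0\ \text{ otherwise.}$$
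Averaging over any variable of $\sigma$ annihilates $g_\sigma$, so the first two conditions of (2.3) hold.

For the third, let $\psi(T)$ be the sum of $\phi(\rho)$ over all $\rho\supseteq\sigma$ with $\rho\cap W=T$. Applying (2.1) to $\sigma\cup T$ gives in turn $\psi=1$ on rim edges, $\psi=-1$ on rim vertices, and $\psi(\emptyset)=1$. Hence
$$\sum_\rho\phi(\rho)\Theta_\rho=g_\sigma\Big(2-\sum_js_jf_j\Big)=u .$$
So $\Theta$ is the response to $u$.

*The violation.* Take a cluster $S\supseteq\sigma\cup\{v_k,v_1\}$. Then $S\cap W=\{v_k,v_1\}$. Let $x$ be the all-zero assignment on $S$, and let $x'$ differ from it only in having $x_h=1$. Put
$$\Lambda(\eta)=\ln b^*_S(x)-\ln b^*_S(x'),$$
so that $\Lambda(0)=0$. The direction $u$ contributes to $\Lambda'(0)$ the amount
$$(f(0)-f(1))(2-y_k-z_1)=-\frac{q}{q-1}\cdot\frac{2K(1+\kappa_k)}{1-K\kappa_k}<0 .$$

If $\sigma\ne\{h\}$, there is a second direction, $u'=f(x_h)(2-f_1-f_k)$. Along this direction alone, $p$ depends only on the face $\{h\}\cup W$, so $b^*$ is exact by Lemma 1(d). Since $u'$ vanishes when $x_{v_1}=x_{v_k}=0$, the true marginal is the same at $x$ and $x'$. Thus $u'$ contributes nothing.

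Therefore $\Lambda'(0)<0$, and $b^*_S(x)<b^*_S(x')$ for all small $\eta>0$. ∎

We can now state the classification.

THEOREM 1. *For any cluster variation poset and any $q\ge2$, the following are equivalent.*

1. *Some sequence of sum-product programs converges to the principal beliefs for all weak kernels.*
2. *For all weak kernels, the principal beliefs are limits of tables produced by monotone computations.*
3. *For all weak kernels and all $i$, if the kernels favor 0 at $i$, then so do the principal beliefs.*
4. *The clusters are locally acyclic.*
5. *$\phi(\sigma)=1-c(\sigma)$ for all $\sigma\in P$.*

*Proof.* Clearly 1 implies 2. Lemma 2 gives 2 ⇒ 3, Lemmas 5 and 6 give 3 ⇒ 4, and Lemma 4 gives 4 ⇒ 1. Lemma 3 gives 4 ⇔ 5. ∎

Following the usage of [13, Appendix A], we regard Eulerian posets as having their top element removed. Thus we call $P$ *Eulerian* if adjoining a top $\hat1$, and a bottom if there is none, gives a graded poset whose Möbius function is $(-1)^{\text{length}}$ on every interval.

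COROLLARY 1. *The conditions of Theorem 1 fail if some nonmaximal element has a positive overcounting number. An Eulerian cluster variation poset satisfies them if and only if it has at most two levels.*

*Proof.* A nonmaximal element has $1-c\le0$. In general $\phi(\rho)$ is minus the Möbius function of $[\rho,\hat1]$, so on an Eulerian poset $\phi$ takes the values $1,-1,1,\dots$ on successive levels from the top. With at most two levels, condition 5 is immediate. ∎

The corollary applies to the poset in Figure 3 of [13]. It also applies to the plaquette poset of any square grid with an interior vertex, with kernels on the plaquettes.

**6. A lower bound on width.** *We now drop the requirement of reproducing BK beliefs, and ask only that a sum-product program approximate one true marginal.*

Let $G$ be a finite simple graph, with a variable $x_v\in\{+1,-1\}$ at each vertex and a positive kernel $a_e$ on each edge. Fix a vertex $o$. Let $B_r$ be the subgraph induced by the vertices within distance $r$ of $o$, and write $\operatorname{tw}$ for treewidth. Let $M(a)$ be the true mean of $x_o$. For a program whose last table involves only $x_o$, let $\widehat M(a)$ be the mean of $x_o$ under that table, normalized.

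A *network over $G$* is a finite multigraph in which each vertex lies over a vertex of $G$. Each of its edges joins vertices over the two ends of an edge $e$ of $G$, and carries a copy of $a_e$. The next lemma extends the familiar unwrapping of belief propagation [16].

LEMMA 7. *For every such program of width $w$, there are a network $N$ with $\operatorname{tw}(N)<w$ and a vertex $\tilde o$ over $o$ such that, for all kernels, $\widehat M$ is the exact mean of $x_{\tilde o}$ in $N$.*

*Proof.* We represent each table by a network with one marked vertex over each of its variables. Up to a scalar, the table is the product of the edge kernels summed over the unmarked vertices. We also maintain a tree decomposition with bags of size at most $w$, one of which contains all the marked vertices.

A kernel is a single edge, and an all-ones table is a set of isolated vertices. Summation removes a mark, and normalization changes nothing. For a product, take disjoint copies of the two networks and identify marked vertices over the same variable. Then join the two distinguished bags to a new bag consisting of all the marked vertices. ∎

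Fix $\beta>0$ with $t=\tanh\beta\le1/2$. Let $\mathcal A_\beta$ be the finite set of kernel assignments
$$a_{uv}=\exp(Jx_ux_v+Hx_u+H'x_v),$$
in which each parameter on each edge is 0 or $\beta$.

We need two facts about Ising models. First, along a path of $\ell$ edges with couplings $\beta$ and a single field $H$ at one end, the spin at the other end has mean $t^\ell\tanh H$. Second, when all couplings and fields are nonnegative, the mean of each spin is nondecreasing in each of them. This is the Griffiths-Kelly-Sherman (GKS) inequality [11].

THEOREM 2. *If a sum-product program satisfies $|\widehat M(a)-M(a)|<\frac12t^{3r+2}$ for all $a\in\mathcal A_\beta$, then its width is at least $\operatorname{tw}(B_r)+1$.*

*Proof.* We show that the network $N$ of Lemma 7 contains $B_r$ as a subgraph. In each test below, parameters that are not mentioned are 0. Since $\tanh2\beta-t=t(1-t^2)/(1+t^2)$, we have
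$$\tanh(d\beta)-t\ge\tfrac35t\qquad(d\ge2).\tag{6.1}$$

*Step 1: paths lift uniquely.* Let $\gamma=(v_0,\dots,v_\ell)$ be a simple path from $v_0=o$, with $\ell\le r+1$. Keep only the edges of $N$ over edges of $\gamma$. We claim that the component of $\tilde o$ is then a path $(\tilde v_0,\dots,\tilde v_\ell)$, with $\tilde v_j$ over $v_j$. We call it the lift of $\gamma$.

The claim is trivial for $\ell=0$. Assume it for $(v_0,\dots,v_{\ell-1})$, let $e=v_{\ell-1}v_\ell$, and let $d$ be the number of edges over $e$ at $\tilde v_{\ell-1}$. Put coupling $\beta$ on the first $\ell-1$ edges, and let $a_e$ be a field $\beta$ on $v_{\ell-1}$. Then
$$M=t^\ell,\qquad\widehat M=t^{\ell-1}\tanh(d\beta).$$
If $d\neq1$, the error is at least $\frac35t^\ell$, which is too large. So $d=1$.

Let $\tilde v_\ell$ be the other end of this edge, and let $d'\ge1$ be the number of edges over $e$ at $\tilde v_\ell$. Put coupling $\beta$ on all of $\gamma$, and include in $a_e$ a field $\beta$ on $v_\ell$. Then $M=t^{\ell+1}$. In $N$, deleting everything except the path and the field at its end can only decrease $\widehat M$, by GKS. Hence $\widehat M\ge t^\ell\tanh(d'\beta)$. If $d'\ge2$, then (6.1) gives an error of at least $\frac35t^{r+2}$, again too large. So $d'=1$, and the claim follows.

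*Step 2: cycles close.* Take a breadth-first spanning tree of $B_r$ rooted at $o$. Let $\gamma_v$ be the tree path to $v$, and let $\tilde v$ be the end of its lift. By uniqueness of lifts, $v\mapsto\tilde v$ embeds the tree in $N$.

Let $uv$ be an edge of $B_r$ outside the tree. Neither end is an ancestor of the other. So $\gamma_u$ followed by $v$ is a simple path of length at most $r+1$, and its lift ends with an edge from $\tilde u$ to a vertex $v'$ over $v$. Likewise, lifting $\gamma_v$ followed by $u$ shows that $\tilde v$ has an edge over $uv$. We must prove that $v'=\tilde v$.

The two routes from $o$ to $v$ share a stem of length $\ell_0$. They then separate into a branch of length $\ell_1\ge1$ along $\gamma_v$ and a branch of length $\ell_2\ge2$ through $u$. Put coupling $\beta$ on both routes, and include in $a_{uv}$ a field $\beta$ on $v$. In $G$ the two branches are in parallel, so
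$$M=t^{\ell_0+1}\,\frac{t^{\ell_1}+t^{\ell_2}}{1+t^{\ell_1+\ell_2}}.$$
Suppose $v'\ne\tilde v$. Then the two lifts form a tree, and each of $v'$ and $\tilde v$ has a field of at least $\beta$. By GKS,
$$\widehat M\ge t^{\ell_0}\,\frac{t^{\ell_1+1}+t^{\ell_2+1}}{1+t^{\ell_1+\ell_2+2}}.$$
Using $t\le1/2$ and $\ell_1+\ell_2\ge3$, we obtain
$$\widehat M-M\ge\frac{t^{\ell_0+\ell_1+\ell_2+1}(t^{\ell_1}+t^{\ell_2})(1-t^2)}{(1+t^{\ell_1+\ell_2})(1+t^{\ell_1+\ell_2+2})}\ge\tfrac12\,t^{\ell_0+2\ell_1+\ell_2+1}.$$
Now $\ell_0+\ell_1\le r$, $\ell_1\le r$ and $\ell_2\le r+1$. So the last exponent is at most $3r+2$, a contradiction.

Thus $N$ contains $B_r$, and $\operatorname{tw}(B_r)\le\operatorname{tw}(N)<w$. ∎

The length of the program plays no role. Since $\mathcal A_\beta$ is finite, the theorem also covers an iteration of width $w$ whose limit has the stated accuracy: some finite stage already has it.

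**7. What division buys.** *We compare Theorem 2 first with deep posets, and then with a formula that divides only once.*

Let $\mathcal S_k$ consist of the maximal vertex sets of connected subgraphs of $G$ with at most $k$ edges. Its poset has labels of size at most $k+1$. Write $\varepsilon$ for the largest entry of any $|a_e-1|$.

COROLLARY 2. *Fix $G$ and $k\ge2$. As $\varepsilon\to0$, the principal beliefs of $\mathcal S_k$ give $M$ with error $O(\varepsilon^{k+1})$. A sum-product program, or a limit of programs of width $w$, can match this order only if its width $w$ exceeds $\operatorname{tw}(B_{\lfloor(k-2)/3\rfloor})$.*

*Proof.* The first assertion is the usual series property of the cluster variation method. A Taylor monomial of degree at most $k$ involves at most $k$ edges, and its coefficient can be computed with all other kernels equal to 1. The components of those edges are disjoint faces, so the beliefs are then exact by Lemma 1(d).

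For the second, put $r=\lfloor(k-2)/3\rfloor$. On $\mathcal A_\beta$ the error is $O(t^{3r+3})$, so Theorem 2 applies when $\beta$ is small. ∎

We next make the comparison at a fixed coupling strength, uniformly in $G$. The upper bounds use known ideas: the finite lattice method [7], together with a zero-free region as in [4, 15].

LEMMA 8. *Suppose $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and the kernels are complex with $|a_e-1|\le1/(8\Delta)$. Then the partition sums with $x_o=+1$ and $x_o=-1$ are nonzero, and the principal logarithm of their ratio has modulus at most 1.*

*Proof.* See Appendix B. ∎

THEOREM 3. *For each $\Delta\ge2$ there is a $c_\Delta>0$ with the following property. Let $G$ have maximum degree at most $\Delta$, and let $0<\delta<c_\Delta$. Put*
$$r=\lfloor c_\Delta\ln(1/\delta)\rfloor,\qquad k=\lceil\log_2(1/\delta)\rceil .$$
*Consider the task of computing $M$ to within $\delta$ for all kernels with $\varepsilon\le1/(32\Delta^3)$.*

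*(a) The least width $w$ of a sum-product program for this task satisfies*
$$\operatorname{tw}(B_r)+1\le w\le\operatorname{tw}(B_k)+1 .$$

*(b) If one final division of two tables on $x_o$ is allowed, then width $k+1$ and length $\delta^{-O_\Delta(1)}$ suffice.*

*Proof.* Take $\beta=1/(192\Delta^3)$, so that the kernels of $\mathcal A_\beta$ are admissible. Let $c_\Delta$ be the smaller of $1/(6\ln(1/t))$ and $t^4/4$. Then $t^{3r}\ge\sqrt\delta$ and $t^2/2>\sqrt\delta$, so Theorem 2 gives the lower bound.

For a set $U$ of edges, let $Z_U(x_o)$ be $\prod_{e\in U}a_e$ summed over its variables other than $x_o$. Put
$$L(U)=\ln\frac{Z_U(+1)}{Z_U(-1)},\qquad\omega(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}L(U').$$
Then $L(U)=\sum_{U'\subseteq U}\omega(U')$, and $M=\tanh(L(E)/2)$, where $E$ is the edge set of $G$.

Call $U$ *rooted* if all its edges lie in the component of $o$ in the graph formed by $U$. Since $L(U')$ depends only on the component of $o$, the terms of $\omega(U)$ cancel in pairs unless $U$ is rooted. They also cancel if $a_e\equiv1$ for some $e\in U$.

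Replace each $a_e$ by $1+\zeta(a_e-1)$. By Lemma 8, $\omega(U)$ is analytic and bounded by $2^{|U|}$ for $|\zeta|\le4\Delta^2$. Every monomial of its Taylor series involves every edge of $U$, so it vanishes to order at least $|U|$ at $\zeta=0$. Schwarz's lemma gives
$$|\omega(U)|\le(2\Delta^2)^{-|U|}\qquad\text{at }\zeta=1 .$$
A rooted set of $j$ edges is traced out by a walk of length $2j$ from $o$, so there are at most $\Delta^{2j}$ such sets. Therefore
$$\sum_{|U|>k}|\omega(U)|\le2^{-k}\le\delta.\tag{7.1}$$

Every rooted set with at most $k$ edges lies in $B_k$. By (7.1), exact inference on $B_k$ has error at most $\delta$. Variable elimination performs it with width $\operatorname{tw}(B_k)+1$. This proves (a).

Finally, write $\sum_{|U|\le k}\omega(U)=\sum n_UL(U)$, where the second sum is over rooted sets with at most $k$ edges. The $n_U$ are integers with $\sum|n_U|\le\sum_{j\le k}(2\Delta^2)^j$. By (7.1), the table
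$$\prod_{n_U>0}Z_U(x_o)^{n_U}\Big/\prod_{n_U<0}Z_U(x_o)^{-n_U}$$
has the required accuracy. Each $Z_U$ is computed from at most $k+1$ variables. This proves (b). ∎

Cubic expanders on $n$ vertices have diameter $O(\log n)$ and treewidth $\Omega(n)$ (see [9]). For $\delta=n^{-C}$, with $C$ a large enough constant, the ball $B_r$ is the whole graph. Every sum-product program for the task then has a table with $2^{\Omega(n)}$ entries, while one division makes the total work polynomial in $n$. Similarly, Corollary 2 gives posets with labels of size $O(\log n)$ whose order of accuracy the generalized distributive law cannot match on any junction graph with labels of size $o(n)$.

**8. Summary and conclusions.** For cluster variation posets and weak kernels, monotone operations on tables can replace the division in PBP only when the poset reduces to a junction graph. Eulerian posets with three or more levels never do. Giving up the BK beliefs does not remove the difficulty. Up to a constant factor in the radius, a fixed sum-product program needs the same width as exact inference on a ball, and on expanders its tables are exponentially larger than those needed with division.

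Several questions remain open.

- What replaces Theorem 1 for general junction posets, in which (2.1) is required only for single variables?
- Does a bound like Theorem 2 hold for fixed programs that may also raise tables to positive real powers?
- What is the best exponent in place of $3r+2$ in Theorem 2?

## APPENDIX

**A. Proof of Lemma 1.** *We choose coordinates in which the Hessian at the uniform beliefs is the identity.*

Let $e_0=1,e_1,\dots,e_{q-1}$ be an orthonormal basis of real functions on $A$ for the uniform measure. Put $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$ and $\operatorname{supp}\alpha=\{i:\alpha_i\ne0\}$. The consistent families are exactly the positive families
$$b_\rho=q^{-|\rho|}\Big(1+\sum_{\emptyset\ne\operatorname{supp}\alpha\subseteq\rho}\xi_\alpha e_\alpha\Big),$$
with one coordinate $\xi_\alpha$ for each $\alpha$ whose support is a nonempty face. Differentiating,
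$$\frac{\partial\widetilde F_P}{\partial\xi_\alpha}=\Big\langle\sum_\rho\phi(\rho)\ln b_\rho-\sum_S\ln a_S,\ e_\alpha\Big\rangle .$$
The function on the left of this inner product is automatically orthogonal to every $e_\alpha$ whose support is not a face. This proves (a).

By (2.1), the derivative equals $\xi_\alpha-\langle\sum_S\ln a_S,e_\alpha\rangle+O(|\xi|^2)$. So the Hessian at $\xi=0$ is the identity, and the implicit function theorem gives a locally unique smooth solution. To first order it is $\xi_\alpha=\langle\sum_S\ln a_S,e_\alpha\rangle$, as for the true marginals. This proves (b).

The first two conditions of (2.3) say that $\{b^*_\rho\Theta_\rho\}$ is tangent to the consistent families. The third is the derivative of (2.2). The solution is unique because the Hessian remains invertible for weak kernels. This proves (c).

For (d), let the disjoint faces be $T_1,\dots,T_m$. Then $\ln p_\rho=\sum_j\ln p_{\rho\cap T_j}+\text{const}$. By (2.1) and downward induction on $T$, the sum of $\phi(\rho)$ over all $\rho$ with $\rho\cap T_j=T$ is 1 for $T=T_j$ and 0 for $\emptyset\ne T\subsetneq T_j$. Hence the true marginals satisfy (2.2). They are close to uniform, so they equal $b^*$. ∎

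**B. Proof of Lemma 8.** *The argument uses the vertex-splitting device of Weitz [17].*

We allow some vertices to be pinned to fixed values, and use induction on the number of free vertices. The claim is that the partition sum $Z$ is nonzero, and that for each free vertex $v$,
$$Z(x_v=+1)/Z(x_v=-1)=e^{\lambda}\quad\text{with }|\lambda|\le1 .$$
With no free vertices, $Z$ is a product of nonzero numbers.

Given a free vertex $v$, replace it by one pinned leaf for each incident edge. Switch these leaves from $-1$ to $+1$ one at a time. Every intermediate system has fewer free vertices, so the induction hypothesis applies to it. The switch on the edge $vu$ multiplies the partition sum by
$$\frac{\sum_y\pi(y)\,a_{vu}(+1,y)}{\sum_y\pi(y)\,a_{vu}(-1,y)},$$
where $\pi$ is the normalized complex marginal of $x_u$ in the system with that leaf deleted.

If $u$ is pinned, $\pi$ is a point mass. Otherwise $\pi=(e^{\lambda'},1)/(1+e^{\lambda'})$ with $|\lambda'|\le1$, and so $\sum_y|\pi(y)|\le1/\cos(1/2)<2$. In either case the numerator and denominator lie within $1/(4\Delta)$ of 1. Each therefore has a logarithm of modulus at most $1/(2\Delta)$.

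There are at most $\Delta$ switches, so $|\lambda|\le1$. Finally, $Z=Z(x_v=-1)(1+e^\lambda)\ne0$. ∎
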